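# Enforcing Threshold Calibration: Exact Label Exponents and a Ruzsa–Szemerédi Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold calibration, introduced by Lopotenco and Dobriban, asks that all predicted probabilities of at least $a$ be jointly calibrated. We study how many labels are needed to post-process an arbitrary $K$-class predictor, allowing randomized outputs, so that its threshold calibration error is at most $\delta$ and the net benefit of its alerts falls by at most $\varepsilon$.

For fixed $a,\delta$ and all but finitely many $\varepsilon$, the answer is $\Theta(K^\kappa)$ for an explicit integer $\kappa$. As $a\to0$, we have $a\kappa\to(1-\sqrt{\varepsilon/(1-\delta^2)})_+^2$.

If the distribution of the predictions is known, the answer need not be a power of $K$. For $a=0.09$ and an explicit, narrow range of tolerances, it has the order of the Ruzsa–Szemerédi $(6,3)$ function. It is then both $K^{2-o(1)}$ and $o(K^2)$.

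## 1 Motivation

Many systems raise an alert for every class whose predicted probability reaches a threshold $a$. Lopotenco and Dobriban [1] proposed calibrating exactly these probabilities. For fixed $K$, they give a consistent estimator of the resulting error, with effective dimension $J_a=\min\{K,\lfloor1/a\rfloor\}$. They suggest that the notion is tractable for large $K$, and ask for recalibration methods that target it.

Their partition needs a separate bin for every possible set of alerts. Histogram binning on it therefore calls for order $K^{J_a}$ labels. We determine how far this exponent can be lowered.

Some requirement of usefulness is necessary, since for $K>1/a$ the uniform prediction raises no alerts and is threshold calibrated. We require that the alerts keep most of their value.

### 1.1 Why existing results do not settle the question

**Testing bounds concern a fixed predictor.** Testing full calibration suffers from the curse of dimensionality [2, 3]. A recalibrator has more freedom than a tester: it can merge predictions or push them below $a$. Our lower bounds borrow from [3] the device of freezing one random label per prediction, but must handle every such modification.

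**Recalibration bounds concern other criteria.** Gupta and Ramdas [4] enforce top-label calibration. Bairaktari and Nguyen [5] preserve squared loss under an error measure that discounts light bins. Hu, Tian and Yang [6] obtain optimal loss-preserving rates for binary online prediction. Sharp bounds are also known for multicalibration [7] and for adversarial high-dimensional calibration [8]. None of these results gives the dependence on $K$ for thresholded predictions.

## 2 Threshold recalibration

Let $Z\in\Delta_{K-1}$ be a prediction and $Y\in\{e_1,\dots,e_K\}$ a one-hot label. Their joint law $P$ is arbitrary, and $P_Z$ is the law of $Z$. Write $T_a(z)=\{j:z_j\ge a\}$, and let $[v]_S$ be the subvector of $v$ indexed by $S$.

A *rule* $g$ is a possibly randomized map from $\Delta_{K-1}$ to itself. Put $V=g(Z)$ and $S=T_a(V)$. The squared threshold ECE of [1] is

$$\xi^2(g)=\mathbb E\,\big\|\big[\mathbb E(Y\mid S,[V]_S)-V\big]_S\big\|_2^2 .$$

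**Net benefit.** Thresholding at $a$ is the Bayes decision when each alert costs $a$ and a correct alert earns $1$. We therefore set

$$U(g)=\mathbb E\sum_{j\in S}(Y_j-a),\qquad R(g)=U(\mathrm{id})-U(g).$$

Up to the factor $1-a$, $U$ is the net benefit of decision curve analysis [9], summed over classes.

**Definition 1 (Label complexity).** *Fix $a,\varepsilon,\delta\in(0,1)$. Let $N(K)$ be the least $n\ge1$ for which some learner has the following property. For every $P$, given $n$ i.i.d. draws from $P$, it outputs a rule with $R(g)\le\varepsilon$ and $\xi(g)\le\delta$ with probability at least $2/3$. Define $N^\circ(K)$ in the same way for learners that are also given $P_Z$.*

The second model idealizes unlimited unlabeled data, and $N^\circ\le N$. Asymptotic notation refers to $K\to\infty$, with constants that may depend on $a,\varepsilon,\delta$.

## 3 How many labels are needed

### 3.1 The exact exponent

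Call $(J,u)$ *admissible* if $J$ is a positive integer, $a<u\le1/J$ and $u<1$. For integers $k\ge0$, define

$$\chi(J,u)=(u-a)\Big(1-\frac{\delta^2}{Ju(1-u)}\Big)_+,\qquad \psi_k(\delta)=\sup_{\substack{(J,u)\text{ admissible}\\ J>k}}(J-k)\,\chi(J,u),$$

where an empty supremum is zero. Let $\kappa=\min\{k:\psi_k(\delta)\le\varepsilon\}$.

**Theorem 1 (Labeled data only).** *For all $a,\varepsilon,\delta\in(0,1)$ and $k\ge0$,*

$$\varepsilon>\psi_k(\delta)\ \Longrightarrow\ N(K)=O(K^k),\qquad \varepsilon<\psi_k(\delta)\ \Longrightarrow\ N(K)=\Omega(K^{k+1}).$$

*Hence $N(K)=\Theta(K^\kappa)$ unless $\varepsilon$ is one of the finitely many values $\psi_k(\delta)$. For fixed $\varepsilon,\delta$,*

$$\lim_{a\to0}a\kappa=\Big(1-\sqrt{\varepsilon/(1-\delta^2)}\Big)_+^2. \tag{1}$$

Thus, when $\varepsilon+\delta^2<1$, the exponent $J_a$ can be improved asymptotically by the constant factor (1) and no further. For example, at $a=\delta=0.1$, the tolerances $\varepsilon=0.01,\ 0.05,\ 0.1$ need order $K^9,\ K^6,\ K^5$ labels, respectively.

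### 3.2 When the law of the predictions helps

**Theorem 2 (Known $P_Z$).** *Fix $\varepsilon,\delta\in(0,1)$.*

1. *If $\varepsilon+\delta>1$, then $N^\circ(K)=O(1)$ for every $a$.*
2. *If $\varepsilon+\delta<1$, there is $c>0$ such that $N^\circ(K)=\Omega(K^{c/a})$ for all sufficiently small $a$.*
3. *If $\varepsilon<(1-\delta^2)/4$, then $N^\circ(K)=\Omega(K^\kappa)$ for all sufficiently small $a$.*

Knowing $P_Z$ moves the boundary between bounded and unbounded exponents from $\varepsilon+\delta^2=1$ to $\varepsilon+\delta=1$. In the range of part 3, the lower bound of Theorem 1 survives intact.

### 3.3 A rate that is not a power of $K$

Let $\mathrm{rs}(K)$ be the largest size of a family of three-element subsets of $[K]$ in which any three members cover at least seven points. Ruzsa and Szemerédi [10], using Behrend's construction [11], proved that for an absolute constant $C$,

$$K^2e^{-C\sqrt{\log K}}\le \mathrm{rs}(K)=o(K^2).$$

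**Theorem 3 (A Ruzsa–Szemerédi rate).** *Let $a=0.09$, $0<\delta\le0.08$, and $\varepsilon=\frac{73}{150}-\theta\delta^2$ with $0.93\le\theta\le0.96$. Then*

$$N(K)=\Theta(K^2)\qquad\text{and}\qquad N^\circ(K)=\Theta(\mathrm{rs}(K)).$$

One such choice is $(a,\delta,\varepsilon)=(0.09,\,0.08,\,0.4806)$. The minimax problem ranges over all distributions, with no combinatorial structure assumed.

## 4 Proof sketch

Complete proofs are in the supplementary material.

**Reveal $k$ classes, or reveal all.** With order $K^k$ labels, reports that name $k$ classes can be calibrated. Suppose a prediction has $J$ large entries equal to $u$. Hiding $J-k$ of them loses $(J-k)(u-a)$ in net benefit. Revealing all of them can cost $Ju(1-u)$ in squared error. Randomizing between the two options gives $\psi_k$. A hidden random support shows that no rule does better.

**Pool overlapping predictions.** A learner who knows $P_Z$ can give several predictions a common report, which averages their unknown residuals. Each class in the common report costs $a$, so predictions with a small union are cheap to pool. In Theorem 3, the hardest predictions have three large entries. Pooling three of them on six classes meets the tolerances. If the support contains no such configuration, pooling cannot meet them, and the learner needs a constant number of labels per support point.

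## 5 Discussion

For fixed $a$ and fixed tolerances, threshold calibration can be enforced with polynomially many labels, and Theorem 1 gives the degree. By Theorem 3, any equally complete formula for known $P_Z$ would determine the $(6,3)$ function up to constants.

We have not optimized the constants, and our upper bounds use randomized rules. At $\varepsilon=\psi_\kappa(\delta)$, we only place $N$ between orders $K^\kappa$ and $K^{\kappa+1}$. It would be interesting to know which other extremal functions occur as $N^\circ$.

---

# Supplementary Materials

Throughout, $K$ is sufficiently large. We write $\|\cdot\|_2$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the inner product and norm of $L^2(P_Z;\mathbb R^K)$. By Jensen's inequality, conditioning on more than $(S,[V]_S)$ in the definition of $\xi^2$ can only increase it. All our upper bounds use this fact.

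## 1 Two general lemmas

### 1.1 Upper bounds from a working model

Let $p(z)=\mathbb E[Y\mid Z=z]$. For a *working model* $h:\Delta_{K-1}\to\Delta_{K-1}$, put $r=p-h$. Pointwise,

$$\|r\|_2^2\le2,\qquad \|r\|_2^2\le1-\|h\|_2^2-2h^\top r. \tag{2}$$

For a rule $g$, define

$$\varphi_g(z)=\mathbf 1_{T_a(z)}-\mathbb E\,\mathbf 1_{T_a(g(z))},\qquad R_h(g)=\mathbb E\Big[\sum_j(h_j(Z)-a)_+-\sum_{j\in S}(h_j(Z)-a)\Big].$$

Then

$$R(g)=\langle\varphi_g,p-a\mathbf 1\rangle\le R_h(g)+\langle\varphi_g,r\rangle. \tag{3}$$

**Lemma 1.** *Fix $\varepsilon_0<\varepsilon$ and $0\le\delta_0<\delta$. Suppose that to each $h$ we assign a rule $g_h$, a function $\phi$ with $\sup_z\|\phi(z)\|_2\le2/\sqrt a$, and a space $\mathcal V$ spanned by at most $d$ real functions, where $d\ge1$. Let $\Pi$ project each coordinate onto $\mathcal V$ in $L^2(P_Z)$. Assume that for every $P$,*

$$R_h(g_h)\le\varepsilon_0,\qquad \xi^2(g_h)\le\delta_0^2+\langle\phi,r\rangle+3\|\Pi r\|^2. \tag{4}$$

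*If the assignment uses only $h$ and $P_Z$, then $N^\circ=O(d)$. If it uses only $h$, and the spanning functions are the indicators of a partition, then $N=O(d)$.*

*Proof.* We use the squared-error potential argument familiar from multicalibration [12]. Write $\varphi=\varphi_{g_h}$ and

$$\mathcal A=\Pi+\varphi\langle\varphi,\cdot\rangle+\phi\langle\phi,\cdot\rangle .$$

This operator is positive semidefinite, with norm at most $B=1+8/a$. Below, $C$ depends only on $a$.

From $n_0\ge d$ fresh observations, we construct $\widehat D$ with $\mathbb E\|\widehat D-\mathcal Ar\|^2\le Cd/n_0$. The inner products $\langle\varphi,r\rangle$ and $\langle\phi,r\rangle$ are estimated by sample means of bounded variables. For $\Pi r$ there are two cases.

- If $P_Z$ is known, take an orthonormal basis $(v_l)$ of $\mathcal V$ and estimate each $\mathbb E[v_l(Z)(Y-h(Z))]$ by its sample mean. The total mean squared error is at most $2d/n_0$.
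- For a partition, average $Y-h(Z)$ in each cell, using zero in empty cells. A cell with $n_c$ observations has conditional mean squared error at most $4/(n_c+1)$. If its probability is $\pi>0$, then $\mathbb E(n_c+1)^{-1}\le1/(n_0\pi)$. The weighted total is at most $4d/n_0$.

Replace $h$ by the pointwise Euclidean projection of $h+\widehat D/B$ onto the simplex, and call the new residual $r'$. Projection does not increase the distance to $p$. Also,

$$\|r-\mathcal Ar/B\|^2\le\|r\|^2-\langle r,\mathcal Ar\rangle/B.$$

Conditionally on the past, it follows that

$$\mathbb E\|r'\|^2\le\|r\|^2-\langle r,\mathcal Ar\rangle/B+C\sqrt{d/n_0}.$$

Start from $h=\mathrm{id}$, run $\tau$ rounds, and output $g_h$ from a uniformly chosen round. Telescoping shows that in this round

$$\mathbb E\big[\|\Pi r\|^2+\langle\varphi,r\rangle^2+\langle\phi,r\rangle^2\big]=\mathbb E\langle r,\mathcal Ar\rangle\le 2B/\tau+BC\sqrt{d/n_0}.$$

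Take $\tau$ and $n_0/d$ to be large constants. Markov's inequality, (3) and (4) finish the proof. ∎

### 1.2 Lower bounds from frozen labels

Fix an admissible $(J,u)$. Let $b_1,\dots,b_M$ be $J$-subsets of $[K]$, called *blocks*. They may be random and need not be distinct. Let $z_i$ equal $u$ on $b_i$ and $(1-Ju)/(K-J)<a$ elsewhere.

Given the blocks, draw independent one-hot labels $y_i$ with means $z_i$. Let $P$ be the law of $(z_I,y_I)$, with $I$ uniform on $[M]$. For a rule $g$, put

$$w_i=\mathbb P(I=i\mid S,[V]_S),\qquad s_i=|b_i\cap S|,$$

$$\bar U(g)=\mathbb E\Big[u\sum_iw_is_i-a|S|\Big],\qquad \bar\xi^2(g)=u(1-u)\,\mathbb E\sum_iw_i^2s_i .$$

These expectations are over a test point and the randomness of the rule. For fixed $g$ and fixed blocks, they do not depend on the labels. Note that $\mathbb Ew_i=1/M$.

**Lemma 2.** *Let $\alpha,\lambda\ge0$ satisfy*

$$\varepsilon<J(u-a)-\alpha-\lambda\delta^2. \tag{5}$$

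*There is $\gamma>0$ such that the following holds for all large $M$, in either model. If a learner uses $n\le\gamma M$ labels and, in the experiment above, its output satisfies*

$$\bar U(g)\le\alpha+\lambda\bar\xi^2(g)+20\gamma \tag{6}$$

*with probability at least $0.9$, then it does not meet Definition 1.*

*Proof.* Condition on the blocks, the sampled indices, their labels, and the learner's random seed. This fixes $P_Z$ and $g$. The unsampled labels remain independent, with means $z_i$.

By (3), $R(g)=M^{-1}\sum_i\varphi_g(z_i)^\top(y_i-a\mathbf 1)$. Replacing every $y_i$ by $z_i$ gives $J(u-a)-\bar U(g)$, and each replacement changes the value by at most $2/M$. So the conditional mean of $R(g)$ is at least $J(u-a)-\bar U(g)-2\gamma$.

Next,

$$\xi^2(g)=\mathbb E\Big\|\Big[\sum_iw_iy_i-V\Big]_S\Big\|_2^2 .$$

A second moment is at least the variance. Hence the conditional mean of $\xi^2(g)$ is at least

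$$u(1-u)\,\mathbb E\sum_{i\text{ unsampled}}w_i^2s_i\ \ge\ \bar\xi^2(g)-\gamma,$$

where we used $us_i\le1$.

Changing $y_i$ moves the vector inside the norm by at most $\sqrt2w_i$, and that vector always has norm at most $\sqrt2$. Thus one label changes $\xi^2(g)$ by at most $4/M$, and the same bound holds for $R(g)$. By the Efron–Stein inequality, both conditional variances are at most $8/M$.

For large $M$, Chebyshev's inequality now gives, with probability at least $0.9$,

$$R(g)\ge J(u-a)-\bar U(g)-3\gamma,\qquad \xi^2(g)\ge\bar\xi^2(g)-3\gamma .$$

Combining this with (6), with probability at least $0.8$,

$$R(g)+\lambda\xi^2(g)\ge J(u-a)-\alpha-(23+3\lambda)\gamma .$$

By (5), the right side exceeds $\varepsilon+\lambda\delta^2$ when $\gamma$ is small. The success probability, averaged over $P$, is then at most $0.2$. ∎

## 2 Proof of Theorem 1

**Short reports.** Fix $k$, and a small $\eta>0$ with $1/\eta$ an integer. For $q=h(z)$, let $A$ index the $k$ largest entries of $q$ within $T_a(q)$, or all of $T_a(q)$ if it has fewer than $k$ elements. Break ties by index.

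The *short report* rounds each $q_j$, $j\in A$, down to the grid $a+\eta\mathbb Z$, and spreads the remaining mass evenly outside $A$. Its selected set is $A$, and it takes $O(K^k)$ values. Its contribution to $R_h$ at $z$ is

$$D_k(q)=\sum_{j\in T_a(q)\setminus A}(q_j-a).$$

Suppose a rule issues the short report with probability $1-t(z)$, where $t$ takes boundedly many values. Partition the simplex by the values of $t$ and of the short report, and let $\Pi_0$ be the associated projection. There are $O(K^k)$ cells. Given the cell, the coin is independent of $(Z,Y)$. Conditioning on the cell and the coin, short reports contribute at most

$$2\|\Pi_0r\|^2+2k\eta^2 \tag{7}$$

to the upper bound on $\xi^2$.

**The upper bound.** Suppose $\varepsilon>\psi_k(\delta)$. For $0<\delta_1<\delta$ and $G>0$,

$$(1-\delta_1^2/G)_+-(1-\delta^2/G)_+\le1-\delta_1^2/\delta^2 .$$

Since $(J-k)(u-a)\le1$, we can fix $\delta_1<\delta$ with $\psi_k(\delta_1)<\varepsilon$.

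Put $G(q)=\sum_{j\in T_a(q)}q_j(1-q_j)$. Let $t(z)$ be $\min\{1,\delta_1^2/G(q)\}$ rounded up to a multiple of $\eta$, with $t=1$ if $G=0$. The rule $g_h$ outputs $q$ with probability $t(z)$, and the short report otherwise.

We have

$$\mathbb E[(Y_j-q_j)^2\mid Z=z]=q_j(1-q_j)+(1-2q_j)r_j(z).$$

Set $\phi_j(z)=t(z)(1-2q_j)\mathbf 1\{q_j\ge a\}$. Using (7) and $tG\le\delta_1^2+\eta$,

$$\xi^2(g_h)\le\delta_1^2+\eta+2k\eta^2+\langle\phi,r\rangle+2\|\Pi_0r\|^2 .$$

To bound $R_h$, consider $z$ with $(1-t(z))D_k(q)>0$. Let $J=|T_a(q)|>k$, and let $u$ be the mean of the selected entries. Then $(J,u)$ is admissible. The discarded entries are the smallest selected ones, so $D_k(q)\le(J-k)(u-a)$. By concavity, $G(q)\le Ju(1-u)$. Hence $(1-t(z))D_k(q)\le\psi_k(\delta_1)$, and so $R_h(g_h)\le\psi_k(\delta_1)$.

For small $\eta$, Lemma 1 gives $N=O(K^k)$.

**The lower bound.** Suppose $\varepsilon<\psi_k(\delta)$. Choose an admissible $(J,u)$ with $(J-k)\chi(J,u)>\varepsilon$. Then (5) holds with

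$$\alpha=k(u-a),\qquad \lambda=\frac{(J-k)(u-a)}{Ju(1-u)}.$$

Let $\gamma$ be given by Lemma 2. Draw $M=\lfloor cK^{k+1}\rfloor$ blocks independently and uniformly, with $c>0$ chosen below. Consider a learner that uses $n\le\gamma M$ labels and is not given $P_Z$.

We have $|S|\ge s_i$ and $s_i\le k+(1-k/J)s_i\mathbf 1\{s_i>k\}$. Writing $w_i=w_i^2+w_i(1-w_i)$ and using $(u-a)s_i\le1$, we obtain

$$\bar U(g)\le\alpha+\lambda\bar\xi^2(g)+\Gamma,\qquad \Gamma=\mathbb E\sum_iw_i(1-w_i)\mathbf 1\{s_i>k\}.$$

Sampled indices contribute at most $\gamma$ to $\Gamma$. An unsampled index $i$ contributes at most

$$\sum_{l\ne i}\mathbb E\big[w_l\mathbf 1\{s_i>k\}\big]=\frac1M\sum_{l\ne i}\mathbb P\big(|b_i\cap T_a(g(z_l))|>k\big).$$

Given the sampled indices, $b_i$ is uniform and independent of $(g,z_l)$. Averaged over the experiment, each probability in the last sum is therefore at most

$$\binom{\lfloor1/a\rfloor}{k+1}(J/K)^{k+1}.$$

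For small $c$, the mean of $\Gamma$ is at most $2\gamma$. Markov's inequality gives (6) with probability at least $0.9$, and Lemma 2 yields $N=\Omega(K^{k+1})$.

**The limit.** By definition, $\kappa=\lceil x_a\rceil$, where

$$x_a=\sup\big(J-\varepsilon/\chi(J,u)\big)_+$$

over admissible pairs with $\chi>0$. Put $\varepsilon'=\varepsilon/(1-\delta^2)$ and $y=a/u\in(0,1)$. Since $J\le1/u$ and $\chi\le(u-a)(1-\delta^2)$,

$$a\big(J-\varepsilon/\chi(J,u)\big)\le F(y):=y-\frac{\varepsilon'y}{1-y}. \tag{8}$$

For fixed $y\in(0,1)$, the choice $J=\lfloor y/a\rfloor$, $u=1/J$ makes the left side tend to $F(y)$ as $a\to0$.

If $\varepsilon'\ge1$, then $F\le0$. Otherwise $F$ is strictly concave, with maximum $(1-\sqrt{\varepsilon'})^2$ at $y=1-\sqrt{\varepsilon'}$. This proves (1). ∎

## 3 Proof of Theorem 2

**Part 1.** We use randomized response [13]. Fix $\rho\in(1-\varepsilon,\delta)$. Let $Z'=Z$ with probability $\rho$, and otherwise draw $Z'$ independently from $P_Z$. Output

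$$V=\rho h(Z')+(1-\rho)\mathbb Eh(Z)=\mathbb E[h(Z)\mid Z'].$$

Then

$$R_h=\mathbb E\sum_j\big[(h_j(Z')-a)_+-(V_j-a)_+\big]\le1-\rho,$$

because $V\ge\rho h(Z')$ coordinatewise. Conditioning on $Z'$ and using (2),

$$\xi^2\le\rho^2\|r\|^2+(1-\rho^2)\|\mathbb Er\|_2^2\le\rho^2-2\rho^2\langle h,r\rangle+\|\mathbb Er\|_2^2 .$$

Apply Lemma 1 with $\mathcal V$ the constant functions.

**A packing bound.** Fix an admissible $(J,u)$ and $0\le k<J$. Greedily choose blocks whose pairwise intersections have size at most $k$. Each choice excludes at most $\binom J{k+1}\binom K{J-k-1}$ candidates, so we obtain $M=\Omega(K^{k+1})$ blocks.

Let $\pi_j=\sum_{i:\,j\in b_i}w_i$. The double count behind the Johnson bound [14] gives

$$\sum_{j\in S}\pi_j^2\le k\Big(1-\sum_iw_i^2\Big)+\sum_iw_i^2s_i\le k+\Big(1-\frac kJ\Big)\sum_iw_i^2s_i .$$

Suppose $\beta\ge0$ satisfies $u\pi-a\le\beta\pi^2$ on $[0,1]$. Since $\bar U=\mathbb E\sum_{j\in S}(u\pi_j-a)$, every rule satisfies (6) with $\alpha=\beta k$ and $\lambda=\beta(J-k)/(Ju(1-u))$. By Lemma 2, $N^\circ=\Omega(K^{k+1})$ whenever

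$$\varepsilon<J(u-a)-\beta\Big(k+\frac{(J-k)\delta^2}{Ju(1-u)}\Big). \tag{9}$$

**Part 2.** The value $\beta=u^2/(4a)$ is always allowed. Set

$$x=\delta(1-\delta-\varepsilon),\qquad J=\lfloor\delta/(2a)\rfloor,\qquad u=1/J,\qquad k=\lfloor xJ\rfloor .$$

As $a\to0$, the right side of (9) tends to

$$1-\frac\delta2-\frac{x+(1-x)\delta^2}{2\delta}\ \ge\ 1-\delta-\frac{x}{2\delta}\ >\ \varepsilon .$$

For small $a$, we also have $k+1\ge x\delta/(3a)$, as required.

**Part 3.** If $u\le2a$, we may take $\beta=u-a$, because

$$(u-a)\pi^2-u\pi+a=(1-\pi)\big(a-(u-a)\pi\big)\ge0 .$$

Condition (9) then reads $\varepsilon<(J-k)\chi(J,u)$.

Since $\varepsilon'<1/4$, the maximizer of $F$ exceeds $1/2$. By (8), pairs with $u>2a$ contribute at most $F(1/2)<\max F$ to $ax_a$, whereas $ax_a\to\max F$. For small $a$, the supremum defining $x_a$ may therefore be restricted to $u\le2a$. As $0\le\kappa-1<x_a$, some such pair satisfies (9) with $k=\kappa-1$. ∎

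## 4 Proof of Theorem 3

Here $a=0.09$. Put $\psi=2(1/3-a)=73/150$. The assumptions give

$$\varepsilon\ge\psi-0.96\delta^2>0.48 .$$

Taking $(J,u)=(3,1/3)$ shows $\psi_1(\delta)\ge\psi-0.73\delta^2>\varepsilon$. Also, $\psi_2(\delta)\le\max_J(J-2)(1/J-a)=0.33<\varepsilon$. Theorem 1 gives $N=\Theta(K^2)$. It remains to bound $N^\circ$.

### 4.1 The upper bound

**Isolate the hard predictions.** Given $h$, use short reports with $k=1$, and let

$$H=\{z:D_1(h(z))>0.48\}.$$

If $q$ has $J\ge1$ selected entries, then $D_1(q)\le(J-1)(1/J-a)$. This bound equals $\psi$ for $J=3$, and is at most $0.48$ for every other $J$.

Hence, for $z\in H$, the vector $q=h(z)$ has exactly three selected entries and $D_1(q)\le\psi$. The smaller two sum to more than $0.66$, so all three sum to more than $0.99$. Therefore

$$1-\|h(z)\|_2^2\le1-0.99^2/3=0.6733\qquad(z\in H). \tag{10}$$

Outside $H$, always issue the short report. If $P_Z(H)=0$, this rule already satisfies (4) for small $\eta$, by (7). Otherwise, let $Q=P_Z(\cdot\mid H)$.

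**Couple three predictions.** Any list of more than $\mathrm{rs}(K)$ triples has three entries that cover at most six points. For distinct triples this is the definition of $\mathrm{rs}$. If a triple is repeated, take two copies and any third entry.

Draw $m=3\lceil\mathrm{rs}(K)/\eta\rceil$ independent points $X_1,\dots,X_m$ from $Q$. Repeatedly remove a group of three points whose triples $T_a(h(X_i))$ cover at most six classes, until at most $\mathrm{rs}(K)$ points remain. Split the remainder into groups of three arbitrarily. Choose a group uniformly, order it uniformly, and call it $(Z_1,Z_2,Z_3)$.

This triple is exchangeable, with marginals $Q$. The chosen group comes from the remainder with probability at most $\eta/3$. So the union $L=\bigcup_lT_a(h(Z_l))$ satisfies $\mathbb E|L|\le6+\eta$.

For every measurable set $E$,

$$\mathbb P\big((Z_1,Z_2)\in E\big)\le\frac1m\sum_{i\ne l}\mathbb P\big((X_i,X_l)\in E\big)\le m\,Q^{\otimes2}(E).$$

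Thus $(Z_1,Z_2)$ has a density $\omega\le m$ with respect to $Q^{\otimes2}$.

The operator $(Wv)(z)=\mathbb E[v(Z_2)\mid Z_1=z]$ is a self-adjoint contraction on $L^2(Q)$. Its squared Hilbert–Schmidt norm is $\int\omega^2\,dQ^{\otimes2}\le m$. Hence at most $m/\eta^2$ of its eigenvalues exceed $\eta$.

Let $\mathcal V$ be spanned by the corresponding eigenfunctions, extended by zero outside $H$, together with the indicators of the cells determined by $H$ and the short report. Since $\mathrm{rs}(K)\ge\lfloor K/3\rfloor$, there are $O(\mathrm{rs}(K))$ spanning functions. Expanding each coordinate of $r$ in eigenfunctions gives

$$P_Z(H)\,\mathbb E\big[r(Z_1)^\top r(Z_2)\big]\le\|\Pi r\|^2+2\eta. \tag{11}$$

**Define the rule.** Let $t=4.45\delta^2$. On input $z\in H$, issue the short report with probability $1-t$. With probability $t$, draw $(Z_2,Z_3)$ conditionally on $Z_1=z$ and output

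$$V=\tfrac13\big(h(Z_1)+h(Z_2)+h(Z_3)\big).$$

**Bound the calibration error.** On the pooled branch, condition on the unordered triple. By exchangeability, the conditional mean of $Y-V$ is $\frac13\sum_lr(Z_l)$. This branch therefore contributes at most

$$tP_Z(H)\Big(\tfrac13\mathbb E\|r(Z_1)\|_2^2+\tfrac23\mathbb E\big[r(Z_1)^\top r(Z_2)\big]\Big).$$

Put $\phi=-\frac{2t}{3}\mathbf 1_Hh$. Combining (2), (7), (10) and (11),

$$\xi^2(g_h)\le\frac{0.6733\,t}{3}+2\eta+2\eta^2+\langle\phi,r\rangle+3\|\Pi r\|^2 .$$

The first term is less than $0.999\delta^2$.

**Bound the loss of net benefit.** On the pooled branch, exchangeability also gives

$$\begin{aligned}\mathbb E\sum_{j\in S}(h_j(Z_1)-a)&=\mathbb E\sum_j(V_j-a)_+\ \ge\ \mathbb E\sum_{j\in L}(V_j-a)\\&\ge\mathbb E\sum_j(h_j(Z_1)-a)_++3a-a(6+\eta).\end{aligned}$$

So this branch loses at most $3a+\eta$ on average. Since $\psi-3a=13/60$,

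$$R_h(g_h)\le\max\{0.48,\ (1-t)\psi+t(3a+\eta)\}\le\max\{0.48,\ \psi-0.964\delta^2+\eta\}.$$

For small $\eta$, this is less than $\varepsilon$. Lemma 1 gives $N^\circ=O(\mathrm{rs}(K))$.

### 4.2 The lower bound

**Choose the blocks.** Take an extremal family for $\mathrm{rs}(K)$. If two of its triples share two points, no third triple can meet their union. Delete one triple from each such pair. This leaves $M\ge\mathrm{rs}(K)/2$ blocks, any two of which share at most one point.

Call two points *adjacent* if a block contains both. Three pairwise adjacent points must form a block, since otherwise three distinct blocks would cover at most six points. Consequently, a point outside a block is adjacent to at most one point of that block.

**Lemma 3.** *Let $c\ge1/4$ and $c\le1$. For these blocks, every set $S$ and every probability vector $w$ satisfy*

$$\Lambda:=\sum_is_i\Big(w_i-\frac{w_i^2}{6c}\Big)\le1+c(|S|-1).$$

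*Proof.* Let $v=|S|$, and let $n_2,n_3$ count the blocks with $s_i=2,3$. The case $v=0$ is immediate. For $v\ge9$, we have $\Lambda\le3\le1+8c$.

For $\nu\in[1,2]$, write

$$\Lambda=\nu+\sum_i\Big[(s_i-\nu)w_i-\frac{s_iw_i^2}{6c}\Big].$$

Maximizing each summand over $w_i\ge0$ gives

$$\Lambda\le\nu+c\Big[\tfrac12n_3(3-\nu)^2+\tfrac34n_2(2-\nu)^2\Big]. \tag{12}$$

Take $\nu=1$ or $\nu=2$, and use $1\le4c$ in the second case. Either of the following conditions then suffices:

$$\text{(A)}\quad 2n_3+\tfrac34n_2\le v-1,\qquad\qquad\text{(B)}\quad n_3\le2(v-5).$$

*Case $6\le v\le8$.* Each six-point subset of $S$ contains at most two blocks, so $n_3\binom{v-3}3\le2\binom v6$. This gives $n_3\le2,3,5$ for $v=6,7,8$, and (B) holds.

*Case $1\le v\le5$ and $n_3=0$.* For $v=5$, (B) holds. Otherwise, the adjacency graph on $S$ is triangle-free with $n_2$ edges. So $n_2\le0,1,2,4$ for $v=1,2,3,4$, and (A) holds.

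*Case $v\le5$ and $n_3\ge1$.* Fix a block inside $S$. Counting adjacent pairs within it, between it and its complement, and within the complement gives

$$3n_3+n_2\le3+(v-3)+\binom{v-3}2 .$$

The right side is $3,4,6$ for $v=3,4,5$. Condition (A) follows except when $(v,n_3,n_2)=(5,1,3)$. In that case, (12) with $\nu=3/2$ gives $\Lambda\le\frac32+\frac{27}{16}c\le1+4c$. ∎

**Conclusion.** Use these blocks with $(J,u)=(3,1/3)$, and apply Lemma 3 with $c=3a=0.27$. Dividing by three and taking expectations, every rule satisfies

$$\bar U(g)\le\frac13-a+\frac{\bar\xi^2(g)}{4c}=\frac13-a+\frac{25}{27}\,\bar\xi^2(g).$$

With $\alpha=1/3-a$ and $\lambda=25/27$, condition (5) reads $\varepsilon<\psi-\frac{25}{27}\delta^2$. This holds because $\theta\ge0.93>25/27$. Lemma 2 gives $N^\circ=\Omega(M)=\Omega(\mathrm{rs}(K))$. ∎
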